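# A SHORT PROOF OF THE GAUSSIAN LIMIT OF PAGERANK-TYPE SEMI-SUPERVISED SCORES ON LARGE DIMENSIONAL GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mai and Couillet studied graph-based semi-supervised learning on $n$ points from a Gaussian mixture in dimension $p$. In their setting $n$ and $p$ are proportional, the classes are weakly separated, the kernel is smooth, and a positive fraction of the points is labeled. They showed that, near the PageRank normalization, the rescaled scores of an unlabeled point are asymptotically Gaussian up to a shift common to all classes. This article gives a short proof that uses scalar Taylor expansions and one averaging identity in place of random matrix expansions. The number of labels in each class need only tend to infinity. The conference statement requires corrections, to the shift and to one term of the mean, which its authors made in their journal version. We prove the corrected statement and show by examples that the corrections are necessary.

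***Index Terms***— semi-supervised learning, graphs, Gaussian mixtures, central limit theorem

## 1. INTRODUCTION

Graph-based semi-supervised learning extends known labels smoothly over a similarity graph [3, 4]. In large dimension the pairwise distances may all be nearly equal, and the graph then seems to carry no information. For weakly separated Gaussian mixtures in dimension $p$, Mai and Couillet [1] showed that class information survives in terms of relative size $1/p$. Their Theorem 1 gives the Gaussian limit of these terms near the PageRank normalization.

The only earlier proof known to me is outlined in [1] and carried out in [2]. Following [5], it expands the weight matrix, two powers of the degree matrix and a matrix inverse in operator norm. These expansions are then multiplied out past the orders $1$ and $p^{-1/2}$, down to the informative order $1/p$.

Two observations remove most of this work.

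(i) We subtract the scores of different classes *before* solving the linear system. The right-hand side is then already small, so the system need only be solved to leading order.

(ii) By symmetry of the weights, the sum of the right-hand side over all vertices is known exactly. This makes the second-order terms of the degrees cancel without being computed.

No norm of a random matrix is estimated, and no result of [1, 2, 5] is used.

Several ingredients are borrowed. Expanding the kernel around the common distance is the method of El Karoui [6] and of Couillet and Benaych-Georges [5]. The leading-order form of the inverse is in [1]. In [7], Mai and Couillet use zero-sum label vectors, and they use that leading-order form to explain informally why unlabeled data contribute little. Zero-sum sources and a degree-weighted constant bias are also central to Poisson learning [8]. The contribution here is to turn these ideas, together with (ii), into a complete proof.

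## 2. OPTIMIZATION FRAMEWORK

The data $x_1,\dots,x_n\in\mathbb R^p$ belong to classes $\mathcal C_1,\dots,\mathcal C_K$, with $K$ fixed. Write $L$ and $U$ for the sets of labeled and unlabeled indices, and $L_a$ for the labeled indices of class $a$. Set
$$n_{[l]}=|L|,\qquad n_{[l]a}=|L_a|,\qquad \lambda_a=n_{[l]a}/n_{[l]},\qquad m=\min_a n_{[l]a}\ge1 .$$
The average of $X_j$ over $j\in S$ is written $\langle X_j\rangle_{j\in S}$.

Let $W_{ij}=f(\|x_i-x_j\|^2/p)$ and $D_i=\sum_jW_{ij}$. The scores minimize $\sum_{a,i,j}W_{ij}(D_i^\alpha F_{ia}-D_j^\alpha F_{ja})^2$ subject to $F_{ja}=\mathbf 1_{j\in L_a}$ for $j\in L$. They therefore solve
$$F_{ia}=\sum_{k=1}^nP_{ik}F_{ka}\quad(i\in U),\qquad P_{ik}=D_i^{-1-\alpha}W_{ik}D_k^{\alpha},\tag{1}$$
which is equation (2) of [1]. Under the assumptions below, the solution is unique with probability tending to one (Section 4.2). As in [1], throughout the article
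$$\hat F_{ia}=\frac{np}{n_{[l]a}}F_{ia},\qquad \alpha=-1+\frac{\beta}{\sqrt p},\qquad \beta\text{ bounded}.$$

## 3. MODEL AND THEORETICAL RESULTS

### 3.1. Model and assumptions

The classes and the set $L$ are deterministic. The $x_i$ are independent, and the $n_a$ points of $\mathcal C_a$ have law $\mathcal N(\mu_a,C_a)$. Put $\mu^\circ=\sum_a\frac{n_a}n\mu_a$, $C^\circ=\sum_a\frac{n_a}nC_a$, and
$$\mu_a^\circ=\mu_a-\mu^\circ,\qquad t_a=\frac{\operatorname{tr}(C_a-C^\circ)}{\sqrt p},\qquad T_{ab}=\frac{\operatorname{tr}C_aC_b}p,\qquad \tau_p=\frac2p\operatorname{tr}C^\circ .$$

**Assumption 1 (Growth rate).** The ratios $p/n$, $n_a/n$ and $n_{[l]}/n$ have positive finite limits. The quantities $\|\mu_a^\circ\|$, $\|C_a\|$ and $t_a$ are bounded, and $\tau_p\to\tau$.

**Assumption 2 (Kernel function).** The fixed function $f\ge0$ is $C^3$ near $\tau$, and $f(\tau)>0$.

We abbreviate
$$f_1=\frac{f'(\tau_p)}{f(\tau_p)},\qquad f_2=\frac{f''(\tau_p)}{f(\tau_p)},\qquad \theta=f_2-f_1^2 .$$
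A tilde denotes centering by the label proportions: $\tilde\mu_a=\mu_a-\sum_c\lambda_c\mu_c$, and likewise for $\tilde t_a$ and $\tilde C_a$.

Since the approximating Gaussian law depends on $n$, we use the bounded Lipschitz distance
$$\rho(X,G)=\sup|\mathbb E\varphi(X)-\mathbb E\varphi(G)|,$$
where the supremum is over 1-Lipschitz $\varphi$ with $|\varphi|\le1$. It metrizes weak convergence. Moreover, $\rho\to0$ exactly when $X$ and $G$ can be coupled so that $X-G\to0$ in probability [9, Ch. 11].

### 3.2. Principle and results

We first show that, apart from a common shift, the scores of $x_i$ depend on the data essentially through one squared norm and $K$ inner products.

**Proposition 1.** *Let Assumptions 1–2 hold and let $x_i\in\mathcal C_b$ be unlabeled. Set $z_i=x_i-\mu_b$, $\zeta_i=(\|z_i\|^2-\operatorname{tr}C_b)/\sqrt p$ and $\hat\mu_a=\langle x_j\rangle_{j\in L_a}-\mu^\circ$. Then*
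$$\hat F_{i\cdot}=B_i1_K+Y_i+O_P(m^{-1/2}),$$
*where*
$$Y_{ia}=(M_b)_a+\theta t_a\zeta_i-2f_1z_i^T\hat\mu_a,\tag{2}$$
$$(M_b)_a=-2f_1\tilde\mu_a^T\tilde\mu_b+\theta\,\tilde t_a\tilde t_b+2f_2\frac{\operatorname{tr}\tilde C_a\tilde C_b}p+\frac{n\beta}{n_{[l]}}f_1t_a,\tag{3}$$
$$B_i=\frac{np\,D_i^{-\alpha}}{\sum_{j\in L}D_j^{-\alpha}}-\lambda^TY_i=O_P(n).\tag{4}$$

**Theorem 1.** *In the setting of Proposition 1, suppose that $m\to\infty$. Then $\rho(\hat F_{i\cdot}-B_i1_K,\,G_b)\to0$, where $G_b\sim\mathcal N(M_b,\Sigma_b)$ and*
$$(\Sigma_b)_{aa'}=2\theta^2T_{bb}\,t_at_{a'}+4f_1^2\Big[\mu_a^{\circ T}C_b\mu_{a'}^\circ+\mathbf 1_{a=a'}\frac{\operatorname{tr}C_aC_b}{n_{[l]a}}\Big].\tag{5}$$
*Furthermore:*

*(a) If $\liminf m/n>0$ or $f'(\tau)\neq0$, then $\tau_p$ may be replaced by $\tau$ in the law of $G_b$.*

*(b) If $\liminf m/n>0$, the convergence also holds conditionally on the labeled data, almost surely. The vectors $\hat F_{i\cdot}-B_i1_K$ of any fixed number of unlabeled points are then asymptotically independent.*

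**Corollary 1.** *In the setting of Theorem 1, let $K=2$ and $a\ne b$. Suppose that $\sigma^2=(\Sigma_b)_{11}+(\Sigma_b)_{22}-2(\Sigma_b)_{12}$ stays away from zero. With $Q$ the standard Gaussian tail function,*
$$\mathbb P(\hat F_{ia}>\hat F_{ib})-Q\Big(\frac{(M_b)_b-(M_b)_a}{\sigma}\Big)\to0 .$$

The covariance (5) is that of [1]. Our statement departs from the printed Theorem 1 of [1] in three ways, and Section 5 shows that each is necessary.

(i) The shift, called a constant bias in [1], is the same for all $a$ but is random. It is also random in [2].

(ii) The term $-f_1^2t_at_b$ in the mean of [1] must be $-f_1^2\tilde t_a\tilde t_b$, as in [2]. The two agree when $\lambda_a=n_a/n$ for all $a$.

(iii) Some condition on $m$ is needed. None is stated in [1], while [2] assumes that every $n_{[l]a}/n$ has a positive limit. Our condition is weaker. It requires keeping $\tau_p$ only when $f'(\tau)=0$ and $\liminf m/n=0$.

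## 4. PROOFS

Put $\varepsilon=p^{-1/2}$ and $\delta=m^{-1/2}$, so that $\varepsilon=O(\delta)$. System (1) is unchanged by translating the data or rescaling $W$. We therefore take $\mu^\circ=0$ and divide $W$ by $f(\tau_p)$.

From now on, $X=O(\eta)$ means that $\|X\|_{L^q}\le c_q\eta$ for every finite $q$, uniformly in $n$ and in all indices. Such bounds multiply, by Hölder's inequality, and pass to averages, by Minkowski's. A polynomial $X$ of degree at most four in jointly Gaussian variables satisfies $\|X\|_{L^q}\le c_q\|X\|_{L^2}$, with $c_q$ depending only on $q$ [10, Thm. 5.10]. For such polynomials it suffices to bound the second moment.

### 4.1. Scalar estimates

Define
$$\psi_i=\varepsilon(\|x_i\|^2-\operatorname{tr}C^\circ),\qquad g_{ij}=\varepsilon\,x_i^Tx_j\,\mathbf 1_{i\ne j},\qquad \Delta_{ij}=\psi_i+\psi_j-2g_{ij}.$$
Then $\|x_i-x_j\|^2/p=\tau_p+\varepsilon\Delta_{ij}$ for $i\neq j$.

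Let $x_i\in\mathcal C_b$. For a deterministic vector $\ell$ and a deterministic symmetric matrix $\Gamma$ of bounded norm,
$$\ell^Tx_i=O(\|\ell\|),\qquad x_i^T\Gamma x_i=\operatorname{tr}\Gamma C_b+O(\sqrt p),$$
the latter because $\operatorname{Var}(z_i^T\Gamma z_i)=2\operatorname{tr}[(\Gamma C_b)^2]$. Also $\mathbb E(x_i^Tx_j)^2=O(p)$ for $j\ne i$. Hence $\psi_i$ and $g_{ij}$ are $O(1)$, and $\psi_i=t_b+\zeta_i+O(\varepsilon)$.

**Lemma 1.** *Let $x_i\in\mathcal C_b$, and let $S$ be a nonempty deterministic set of indices of class $a$. Up to errors $O(|S|^{-1/2})$, the averages over $j\in S$ of*
$$\psi_j,\quad g_{ij},\quad g_{ij}\psi_j,\quad g_{ij}^2\qquad\text{are respectively}\qquad t_a,\quad0,\quad0,\quad T_{ab}.$$
*In addition,*
$$\varepsilon^{-1}\big\langle\langle g_{kj}\rangle_{j\in L_a}\big\rangle_{k\in L}=\sum_c\lambda_c\mu_c^T\mu_a+O(\delta).\tag{6}$$

*Proof.* The term $j=i$, if present, affects each average by $O(1/|S|)$. Given $x_i$, the other terms are independent, and each is $O(1)$. Replacing them by their conditional means therefore costs $O(|S|^{-1/2})$. These means are
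$$t_a+\varepsilon\|\mu_a\|^2,\quad \varepsilon x_i^T\mu_a,\quad \varepsilon x_i^T(\mu_a\mathbb E\psi_j+2\varepsilon C_a\mu_a),\quad \varepsilon^2x_i^T(C_a+\mu_a\mu_a^T)x_i .$$
They equal $t_a,0,0,T_{ab}$ up to $O(\varepsilon)$, and $\varepsilon=O(|S|^{-1/2})$.

The left side of (6) is $(n_{[l]}n_{[l]a})^{-1}\sum_{k\neq j}x_k^Tx_j$, whose mean is $\sum_c\lambda_c\mu_c^T\mu_a+O(1/n)$. Two summands have covariance $O(p)$ if they share both indices. If they share exactly one, the covariance has the form $\mu_c^TC_{c'}\mu_{c''}=O(1)$. Otherwise it is zero. The variance is thus $O\big((p+n)/(n_{[l]}n_{[l]a})\big)=O(\delta^2)$. ∎

Since $f$ is controlled only near $\tau$, we reset $W_{ij}$ to $1$ whenever $i\ne j$ and $|\Delta_{ij}|>p^{1/4}$. By Markov's inequality and a union bound, the probability that any entry is reset is $O(n^{-N})$ for every $N$. It therefore suffices to treat the modified matrix.

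This matrix is symmetric, and its diagonal entries all equal the bounded number $W_{11}=f(0)/f(\tau_p)$. Its off-diagonal entries, and the normalized degrees $d_j=D_j/n$, are *surely* within a constant times $p^{-1/4}$ of $1$. Taylor's formula gives
$$W_{ij}=1+\varepsilon f_1\Delta_{ij}+\tfrac12\varepsilon^2f_2\Delta_{ij}^2+O(\varepsilon^3)\qquad(i\ne j).\tag{7}$$
The remainder absorbs the reset, whose indicator is $O(\varepsilon^3)$.

Average (7) over $i$; the diagonal entry contributes $O(1/n)$. Lemma 1 applied to the full classes, together with $\sum_an_at_a=0$, gives $d_j=1+\varepsilon f_1\psi_j+O(\varepsilon^2)$. Hence $\log d_j=\varepsilon f_1\psi_j+O(\varepsilon^2)$. Since $1+\alpha=\beta\varepsilon$,
$$d_j^{\pm\alpha}=1\mp\varepsilon f_1\psi_j+O(\varepsilon^2),\qquad d_j^{1+\alpha}=1+\varepsilon^2\beta f_1\psi_j+O(\varepsilon^3).\tag{8}$$

### 4.2. The linear system

For a possibly random $w\in\mathbb R^L$, define
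$$r_i=\sum_{j\in L}W_{ij}d_j^\alpha w_j\qquad(1\le i\le n).$$
Let $u$ solve (1) with the values $u_j=nw_j$ on $L$, that is,
$$u_i=\sum_{k\in U}P_{ik}u_k+d_i^{-1-\alpha}r_i\qquad(i\in U).\tag{9}$$
If $w_j=v_a/n_{[l]a}$ for $j\in L_a$, then $pu_i=v^T\hat F_{i\cdot}$ by linearity.

**Lemma 2.** *For large $n$, (9) has a unique solution. If $r_i=O(\eta)$ on $U$, then for $i\in U$ we have $u_i=O(\eta)$ and*
$$u_i=r_i-\langle r_k\rangle_{k\in L}+\frac n{n_{[l]}}\sum_{j\in L}w_jd_j^{1+\alpha}+O(\varepsilon\eta).\tag{10}$$

*Proof.* For some constant $\gamma$, surely
$$0\le P_{ik}\le\bar P_{ik}:=(1+\gamma p^{-1/4}+\gamma\mathbf 1_{i=k})/n .$$
The row sums of the deterministic $U\times U$ matrix $\bar P$ tend to $\lim|U|/n<1$. So (9) has a unique solution, and $|u|\le2\sum_{s\ge0}\bar P^s|r|$ entrywise on $U$. Minkowski's inequality gives $u_i=O(\eta)$.

By (7) and (8), $d_i^{-1-\alpha}=1+O(\varepsilon)$ and $nP_{ik}=1+O(\varepsilon)$ for $k\ne i$. Also $P_{ii}=O(1/n)$. Thus (9) becomes
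$$u_i=r_i+\frac1n\sum_{k\in U}u_k+O(\varepsilon\eta).$$
Summing over $i\in U$ and rearranging gives
$$\frac1n\sum_{k\in U}u_k=\frac1{n_{[l]}}\sum_{k\in U}r_k+O(\varepsilon\eta).$$
Finally, symmetry of $W$ gives the exact identity $\sum_{k=1}^nr_k=n\sum_{j\in L}w_jd_j^{1+\alpha}$. Subtracting $\sum_{k\in L}r_k$ and substituting proves (10). ∎

### 4.3. Proof of Proposition 1

**Differences of scores.** Take a bounded deterministic $v\in\mathbb R^K$ with $\sum_av_a=0$. Let $w_j=v_a/n_{[l]a}$ on $L_a$, and extend $w$ by zero on $U$. Then $\sum_jw_j=0$ and $\sum_j|w_j|=O(1)$.

For $i\ne j$, write $W_{ij}d_j^\alpha=d_j^\alpha+(W_{ij}-1)d_j^\alpha$ and expand only the second term. By (7) and (8),
$$\begin{aligned}W_{ij}d_j^\alpha&=d_j^\alpha+\varepsilon f_1\Delta_{ij}+\varepsilon^2\big(\tfrac12f_2\Delta_{ij}^2-f_1^2\psi_j\Delta_{ij}\big)+O(\varepsilon^3)\\&=A_i+A'_j+\varepsilon^2h_{ij}+O(\varepsilon^3).\end{aligned}\tag{11}$$
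The second line sorts the terms by the indices they involve:
$$\begin{aligned}A_i&=\varepsilon f_1\psi_i+\tfrac12\varepsilon^2f_2\psi_i^2=O(\varepsilon),\\ A'_j&=d_j^\alpha+\varepsilon f_1\psi_j+\varepsilon^2(\tfrac12f_2-f_1^2)\psi_j^2=1+O(\varepsilon^2),\\ h_{ij}&=-2f_1\varepsilon^{-1}g_{ij}+\theta\psi_i\psi_j+2f_2g_{ij}^2-2g_{ij}(f_2\psi_i+\theta\psi_j).\end{aligned}$$
For $i=j$, the second line of (11) holds with the extra term $W_{11}-1+O(\varepsilon)$.

Put $H_{ka}=\langle h_{kj}\rangle_{j\in L_a}$. For any $x_k\in\mathcal C_c$, Lemma 1 gives
$$H_{ka}=-2f_1\varepsilon^{-1}\langle g_{kj}\rangle_{j\in L_a}+\theta t_a\psi_k+2f_2T_{ac}+O(\delta).\tag{12}$$
In particular $H_{ka}=O(\delta/\varepsilon)$.

Now sum (11) against $w_j$. The term $A_i$ drops out. With $\kappa=\sum_jw_jA'_j=O(\varepsilon^2)$, we obtain for every $k$
$$r_k=\kappa+\varepsilon^2v^TH_{k\cdot}+O(\varepsilon^3)+w_k\big(W_{11}-1+O(\varepsilon)\big).\tag{13}$$
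The last term vanishes on $U$. Its average over $L$ is $O(\varepsilon/n)=O(\varepsilon^3)$, because $\sum_kw_k=0$.

So Lemma 2 applies with $\eta=\varepsilon\delta$, and $\kappa$ cancels in (10). By (8) and Lemma 1, $\sum_jw_jd_j^{1+\alpha}=\varepsilon^2\beta f_1v^Tt+O(\varepsilon^2\delta)$. Multiplying (10) by $p$ gives
$$v^T\hat F_{i\cdot}=v^T\Big(H_{i\cdot}-\langle H_{k\cdot}\rangle_{k\in L}+\frac{n\beta}{n_{[l]}}f_1t\Big)+O(\delta).\tag{14}$$

For $i\in U$ we have $\varepsilon^{-1}\langle g_{ij}\rangle_{j\in L_a}=x_i^T\hat\mu_a=\mu_b^T\mu_a+z_i^T\hat\mu_a+O(\delta)$. Hence (12), (6) and Lemma 1 yield
$$H_{ia}-\langle H_{ka}\rangle_{k\in L}=-2f_1(\mu_a^T\tilde\mu_b+z_i^T\hat\mu_a)+\theta t_a(\tilde t_b+\zeta_i)+2f_2\frac{\operatorname{tr}C_a\tilde C_b}p+O(\delta).$$
In the deterministic terms, replacing $\mu_a,t_a,C_a$ by $\tilde\mu_a,\tilde t_a,\tilde C_a$ changes the right side by an amount independent of $a$. Thus (14) says that $v^T(\hat F_{i\cdot}-Y_i)=O(\delta)$. Taking $v=e_a-\lambda$, with $e_a$ the $a$-th basis vector, gives
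$$\hat F_{ia}=\lambda^T(\hat F_{i\cdot}-Y_i)+Y_{ia}+O(\delta).\tag{15}$$

**The common shift.** It remains to identify the first term of (15) with (4). Let $Z=\sum_{j\in L}d_j^{-\alpha}$. The vector $(d_k^{-\alpha})_{k\le n}$ is fixed by $P$. So the choice $w_j=1/n_{[l]}-d_j^{-\alpha}/Z$ in (9) gives
$$pu_i=\lambda^T\hat F_{i\cdot}-np\,d_i^{-\alpha}/Z .$$
Again $\sum_jw_j=0$. With $\bar\psi=\langle\psi_j\rangle_{j\in L}$, (8) gives $n_{[l]}w_j=-\varepsilon f_1(\psi_j-\bar\psi)+O(\varepsilon^2)$. For $i\in U$, (11) gives $W_{ij}d_j^\alpha=1+A_i-2\varepsilon f_1g_{ij}+O(\varepsilon^2)$. By Lemma 1,
$$r_i=2\varepsilon^2f_1^2\big\langle g_{ij}(\psi_j-\bar\psi)\big\rangle_{j\in L}+O(\varepsilon^3)=O(\varepsilon^2\delta).$$
Lemma 2 now gives $pu_i=O(\delta)$, and so
$$\hat F_{i\cdot}=B_i1_K+Y_i+O(\delta).\tag{16}$$
Finally $B_i=O(n)$, since the $d_j$ are surely close to $1$ and $Y_i=O(\sqrt p)$. ∎

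### 4.4. Proof of Theorem 1

By (16), it suffices to find the limit law of $Y_i$.

Let $s\in\mathbb R$ and $\ell\in\mathbb R^p$ be deterministic, with $s$ and $\ell^TC_b\ell$ bounded. Diagonalizing $C_b$, write
$$s\zeta_i+\ell^Tz_i=\sum_{k=1}^p\big[a_k(\omega_k^2-1)+b_k\omega_k\big],$$
with independent standard Gaussians $\omega_k$. Here $a_k=O(\varepsilon)$, $\sum a_k^2=s^2T_{bb}$ and $\sum b_k^2=\ell^TC_b\ell$. A Gaussian integral in each coordinate gives
$$\begin{aligned}\mathbb E\,e^{\mathrm i(s\zeta_i+\ell^Tz_i)}&=\prod_k\frac{e^{-\mathrm ia_k}}{\sqrt{1-2\mathrm ia_k}}\exp\Big(\frac{-b_k^2}{2(1-2\mathrm ia_k)}\Big)\\&=\exp\big(-s^2T_{bb}-\tfrac12\ell^TC_b\ell+O(\varepsilon)\big).\end{aligned}\tag{17}$$

Split $Y_i=M_b+V+V'$, where
$$V_a=\theta t_a\zeta_i-2f_1\mu_a^Tz_i,\qquad V'_a=-2f_1z_i^T(\hat\mu_a-\mu_a).$$
Correspondingly, write $\Sigma_b=\Sigma+\Sigma'$, where $\Sigma'$ is the diagonal matrix given by the last term of (5).

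The matrix $\Sigma$ is bounded. Apply (17) and Lévy's continuity theorem along subsequences on which $\Sigma$ converges. This gives $\rho(V,\mathcal N(0,\Sigma))\to0$.

Given $z_i$, the $V'_a$ are independent centered Gaussians. Without changing the law of $Y_i$, we may therefore write
$$V'_a=2f_1\xi_a\sqrt{R_a/n_{[l]a}},\qquad R_a=z_i^TC_az_i,$$
with $\xi\sim\mathcal N(0,I_K)$ independent of $z_i$. We have $\mathbb ER_a=\operatorname{tr}C_aC_b$. If this vanishes, then $R_a=0$ almost surely. Otherwise
$$\mathbb E\big(\sqrt{R_a}-\sqrt{\mathbb ER_a}\big)^2\le\frac{\operatorname{Var}R_a}{\mathbb ER_a}=\frac{2\operatorname{tr}[(C_aC_b)^2]}{\operatorname{tr}C_aC_b}\le2\|C_a\|\|C_b\|.$$
So replacing $R_a$ by its mean changes $V'$ by at most a constant times $\delta$ in $L^2$. After this replacement, $V'$ has law $\mathcal N(0,\Sigma')$ and is independent of $V$. Adding an independent vector does not increase $\rho$. Hence $\rho(Y_i,G_b)\to0$, which is the main assertion.

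*Part (a).* Replacing $\tau_p$ by $\tau$ changes the bounded quantities $M_b$ and $\Sigma$ by $o(1)$. The same holds for $\Sigma'$ if $\liminf m/n>0$. If instead $f'(\tau)\ne0$, then $\Sigma'$ is multiplied by a scalar tending to $1$. This moves $\mathcal N(0,\Sigma')$ by $o(1)$ in total variation.

*Part (b).* Here $\delta=O(\varepsilon)$. The variable $\hat\mu_a^TC_b\hat\mu_{a'}$ has the bracket in (5) as its mean, and its variance is $O(1/p)$. By the moment bounds and the Borel–Cantelli lemma, its deviation from the mean tends to zero almost surely.

Given the labeled data, the $Y_i$ with $i\in U$ are independent. Apply (17) with $\ell$ a linear combination of the $\hat\mu_a$. It shows that, almost surely, the conditional law of $Y_i$ is within $o(1)$ of $\mathcal N(M_b,\Sigma_b)$.

For any fixed positive threshold, the probability that a weight is reset or that the error in (16) exceeds the threshold is summable in $n$. The corresponding conditional probabilities therefore tend to zero almost surely. This proves both claims. ∎

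*Proof of Corollary 1.* The shift cancels in $\hat F_{ia}-\hat F_{ib}$. Bound the indicator of a half-line above and below by Lipschitz functions and apply Theorem 1. The gap between the two bounds can be made uniformly small, because $(G_b)_a-(G_b)_b$ has a uniformly bounded density. ∎

## 5. EXAMPLES

These examples justify points (i)–(iii) of Section 3.2 and are not needed for the proofs. In all of them $K=2$, $n_1=n_2$, $\mu_1=\mu_2=0$ and $\beta=0$.

**The shift and the mean.** Take $f(x)=e^{-x}$, $C_1=(1+\varepsilon)I_p$, $C_2=(1-\varepsilon)I_p$ and $n_{[l]1}=3n_{[l]2}$. Then $f_1=-1$, $f_2=1$, $\theta=0$, $t=(1,-1)$ and $\tilde t_b=t_b-\frac12$. Hence $M_b\to0$ and $\Sigma_b$ is bounded.

By (4), (8) and Lemma 1,
$$B_i=\frac n{n_{[l]}}\big(p-\sqrt p\,(\tilde t_b+\zeta_i)\big)+O_P(1),$$
and $\zeta_i$ tends in law to $\mathcal N(0,2)$. So no deterministic centering makes $\hat F_{i\cdot}$ tight.

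Moreover, Theorem 1 shows that $\hat F_{i1}-\hat F_{i2}$ is asymptotically a centered Gaussian of bounded variance. The formula printed in [1] gives it the limiting mean $2\tilde t_b-2t_b=-1$.

**A class with one label.** Take $f(x)=1+(x-2)^2/2$, $C_1=C_2=I_p$ and $L_1=\{1\}$. Then $f_1=0$, $f_2=1$, $M_b=0$ and $\Sigma_b=0$. Now $h_{ij}$ is symmetric and $O(1)$, so (13) allows $\eta=\varepsilon^2$ in Lemma 2. By Lemma 1 with $S=L_2$, both $H_{k2}$ and $\langle h_{k1}\rangle_{k\in L}$ equal $2+O(\varepsilon)$. Therefore
$$\hat F_{i1}-\hat F_{i2}=\psi_i\psi_1+2g_{i1}^2-2g_{i1}(\psi_i+\psi_1)-2+O_P(\varepsilon).$$
Apply (17) to $x_i$ given $x_1$, and then to $x_1$. The triple $(\psi_i,\psi_1,g_{i1})$ tends in law to independent centered Gaussians of variances $2,2,1$. The score difference thus has a nondegenerate limit although $\Sigma_b=0$. So the condition $m\to\infty$ cannot be dropped.

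**The point $\tau_p$.** Keep this kernel, and take $C_1=C_2=(1+p^{-1/4})I_p$ and $n_{[l]1}=\lfloor\sqrt p\rfloor$. Then $f_1\sim2p^{-1/4}$, and Theorem 1 shows that $\hat F_{i1}-\hat F_{i2}$ tends in law to $\mathcal N(0,16)$. Evaluating the derivatives at $\tau=2$ would give variance zero.

## 6. CONCLUDING REMARKS

Under Assumptions 1–2, with $\alpha=-1+O(p^{-1/2})$ and $m\to\infty$, the Gaussian limit follows from the averages of Lemma 1, formula (10), the scalar expansion (11) and a Gaussian integral.

Formula (10) also explains the form of the mean. Its first term compares $x_i$ with the labeled points. Its second term centers that comparison over the labeled set, which produces the tildes in (3). Its third term vanishes for zero-sum $w$ when $\alpha=-1$, and it is the only source of the dependence on $\beta$.

The argument needs a positive fraction of labeled points, both in (6) and in Lemma 2. The case $n_{[l]}=o(n)$ is not covered.
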